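\documentclass[12pt,a4paper,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\swapnumbers
\theoremstyle{definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{remark}[equation]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\la}{\lambda}
\newcommand{\Ex}{\mathbb E\,}
\newcommand{\R}{\mathbb R}
\renewcommand{\Pr}[1]{\mathbb{P}\bigl(#1\bigr)}

\begin{document}

\title{Expected last spacing as an expected minimum,\\
under increasing hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For an integrable distribution with increasing hazard rate,
$\Ex(X_{n:n}-X_{n-1:n})$ is the expected minimum of $n$ independent copies of a
fixed nonnegative random variable. This gives a short proof of Tsirelson's
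theorem that these expectations are decreasing, logarithmically convex and
completely monotone in $n\ge2$.
\end{abstract}

In a second-price auction the winner gains the difference between the two
highest valuations. Li \cite{Li} showed that, under increasing hazard rate, the
expected gain decreases with the number of bidders. Tsirelson \cite{Ts},
answering a question of Landsberger, proved that it is even completely
monotone, and did so without smoothness assumptions. This note gives a simpler
proof of his theorem in the same generality.

Let $X_1,X_2,\dots$ be independent, integrable, nondegenerate random variables
with common distribution function $F(x)=\Pr{X_i\le x}$. Write
$X_{1:n}\le\dots\le X_{n:n}$ for the first $n$ of them in increasing order, and
put
\[
R_n=\Ex(X_{n:n}-X_{n-1:n}) \, , \qquad n=2,3,\dots
\]
These numbers are finite, since the difference is at most
$|X_1|+\dots+|X_n|$. The words ``increasing'' and ``decreasing'' are used in the
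weak sense.

\begin{theorem}[Tsirelson {\cite[Th.~1]{Ts}}]\label{th}
Suppose that $\phi=-\log(1-F)$ is convex as a function
$\R\to[0,\infty]$.\footnote{%
 This is what ``increasing hazard rate'' means here; for smooth $F$ the hazard
 rate is $\phi'=F'/(1-F)$. The support may be unbounded on either side, and its
 right endpoint may be an atom.}
Then

(a) $R_{n+1}\le R_n$ for $n\ge2$;

(b) $R_n^2\le R_{n-1}R_{n+1}$ for $n\ge3$;

(c) $(R_n)_{n\ge2}$ is completely monotone, which means that
\begin{equation}\label{cm}
\sum_{j=0}^k(-1)^j\binom kj R_{n+j}\ge0
\qquad\text{for } n\ge2 \text{ and } k\ge0 \, .
\end{equation}
\end{theorem}

The proof also settles the cases of equality, recovering
\cite[Corollaries 3 and 4]{Ts}. From now on $Y,Y_1,Y_2,\dots$ are independent
standard exponential random variables. Call a distribution \emph{capped
exponential} if it is the law of $\min(M,L+Y/\la)$ for some $0<\la<\infty$ and
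$-\infty<L<M\le\infty$, and \emph{shifted exponential} if moreover $M=\infty$.

\begin{corollary}\label{cor}
Let $\phi$ be convex.

(a) For a capped exponential distribution, $R_n=q^n/\la$ for $n\ge2$, where
$q=1-\E^{-\la(M-L)}$.

(b) Unless the distribution is shifted exponential, all the inequalities
\eqref{cm} are strict.

(c) Unless the distribution is capped exponential, $R_n^2<R_{n-1}R_{n+1}$ for
all $n\ge3$.
\end{corollary}

We begin with a standard passage to the exponential scale; for absolutely
continuous $F$ it can be found in \cite[Th.~2.5 and Prop.~2.7]{BT}.

\begin{lemma}\label{scale}
If $\phi$ is convex, then there is an increasing concave function
$g:(0,\infty)\to\R$ such that $g(Y)$ has distribution function $F$.
\end{lemma}

\begin{proof}
The function $\phi$ is increasing and right continuous, with limits $0$ at
$-\infty$ and $\infty$ at $+\infty$. So for each $t>0$ the set
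$\{x:\phi(x)<t\}$ is a half-line $(-\infty,g(t))$ with $g(t)$ finite:
\[
x<g(t) \iff \phi(x)<t \, .
\]
Clearly $g$ increases. The pairs $(x,t)$ satisfying the right-hand inequality
form a convex set. By the left-hand inequality this set is the region under the
graph of $g$, so $g$ is concave. Finally,
$\Pr{g(Y)>x}=\Pr{Y>\phi(x)}=1-F(x)$.
\end{proof}

Fix any such $g$, and let $g'\ge0$ be its right derivative. As for every finite
concave function on an open interval, $g'$ is finite and decreasing, and
$g(b)-g(a)=\int_a^b g'(t)\,\D t$ for $0<a\le b<\infty$ \cite[Sect.~24]{Ro}.

\begin{lemma}\label{min}
Let $p(s)=\Pr{g'(Y)>s}$. Then for $n\ge2$,
\[
R_n=\Ex\min\bigl(g'(Y_1),\dots,g'(Y_n)\bigr)=\int_0^\infty p^n(s)\,\D s \, .
\]
\end{lemma}

\begin{proof}
We may take $X_i=g(Y_i)$; then $X_{i:n}=g(Y_{i:n})$, since $g$ increases. For
$t>0$, the event $Y_{n-1:n}\le t<Y_{n:n}$ says that exactly one of
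$Y_1,\dots,Y_n$ exceeds $t$. Its probability
\[
n\E^{-t}(1-\E^{-t})^{n-1}=\frac{\D}{\D t}(1-\E^{-t})^n
\]
is also the density of $Y_{n:n}$ at $t$. Hence, by Tonelli's theorem,
\[
R_n=\Ex\int_{Y_{n-1:n}}^{Y_{n:n}} g'(t)\,\D t
=\int_0^\infty g'(t)\,\Pr{Y_{n-1:n}\le t<Y_{n:n}}\,\D t
=\Ex g'(Y_{n:n}) \, .
\]
Since $g'$ decreases, $g'(Y_{n:n})=\min_{i\le n}g'(Y_i)$. By independence, this
minimum exceeds $s$ with probability $p^n(s)$, and integration over $s>0$ gives
its expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th}]
By Lemma \ref{min}, the sum in \eqref{cm} equals
$\int_0^\infty p^n(1-p)^k\,\D s$, which is nonnegative because $0\le p\le1$.
This is (c), and the case $k=1$ is (a). The Cauchy--Schwarz inequality applied
to $p^n=p^{(n-1)/2}\,p^{(n+1)/2}$ gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Take $g(t)=\min(M,L+t/\la)$. Then $g'(Y)$ equals $1/\la$ with probability
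$q$, and $0$ otherwise, so Lemma \ref{min} gives $R_n=q^n/\la$.

For (b) and (c) we need a converse. Suppose that, for some $q\in(0,1]$,
\begin{equation}\label{two}
p(s)\in\{0,q\} \qquad\text{for almost all } s>0 \, .
\end{equation}
The function $p$ is decreasing and right continuous, and
$\int_0^\infty p^2\,\D s=\Ex|X_1-X_2|$ is positive and finite. Therefore $p=q$
on some interval $[0,c)$ with $0<c<\infty$, and $p=0$ on $[c,\infty)$. In other
words, $g'(Y)$ equals $c$ with probability $q$, and $0$ otherwise. Being
decreasing, $g'$ equals $c$ on $(0,T)$ and $0$ on $(T,\infty)$, where
$T\in(0,\infty]$ is given by $1-\E^{-T}=q$. Thus $g(t)=L+c\min(t,T)$ for some
$L\in\R$. So \eqref{two} forces the distribution to be capped exponential, and
shifted exponential when $q=1$.

(b) Equality in \eqref{cm} means that $\int_0^\infty p^n(1-p)^k\,\D s=0$, which
implies \eqref{two} with $q=1$.

(c) All $R_n$ are positive, since $p$ is not zero almost everywhere. If
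$R_n^2=R_{n-1}R_{n+1}$, then $q=R_n/R_{n-1}\in(0,1]$ satisfies
\[
\int_0^\infty p^{n-1}(p-q)^2\,\D s=R_{n+1}-2qR_n+q^2R_{n-1}=0 \, ,
\]
and \eqref{two} follows again.
\end{proof}

\begin{remark}
The plan of exhibiting $R_n$ as an integral of $n$-th powers is Tsirelson's, and
his is the only earlier proof of the whole theorem known to me. He obtains
$R_n=\int F^n(x-)\,\D(-\mu(x))$, where $\mu$ is the inverse hazard rate, through
Lebesgue--Stieltjes integration by parts \cite[Lemma 11]{Ts}. That route needs
an estimate showing that $\mu F^n$ tends to $0$ at the lower end of the support,
absolute continuity of $F^n$, and a separate term for the upper end. Two changes
of variable then lead to a Laplace transform.

None of these steps occurs above. The $n$-th power comes from independence, so
there are no boundary terms to estimate. An atom at the upper end only means
that $g'$ is eventually $0$, and an unbounded $\mu$ only means that $p$ never
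vanishes; neither requires a separate argument.
\end{remark}

\begin{remark}
The separate ingredients of Lemma \ref{min} are known. Computing an expected
spacing from the probability that it covers a given point is classical, and is
also the starting point of \cite[Lemmas 5 and 6]{Ts}. For smooth $F$ with
positive density we have $g'=\mu\circ g$, and $R_n=\Ex g'(Y_{n:n})$ becomes
$R_n=\Ex\mu(X_{n:n})$. This is the formula for the winner's expected rent in
auction theory \cite{My,MM}, and it is the expression that Tsirelson integrates
by parts. For the connection between expected extremes and moment sequences, see
\cite{Pa}. The simplification lies in reading $\mu(X_{n:n})$ as a minimum of
independent variables, and in doing so on the exponential scale, where the
general case is no harder than the smooth one.
\end{remark}

\end{document}
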